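# Worst-case slowdown of high-temperature Potts Glauber dynamics on random graphs of unbounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics for the ferromagnetic $q$-state Potts model on random graphs whose degree sequence has average branching below $\gamma>1$ and a bounded moment of sufficiently high order. For $\beta<\beta_u(q,\gamma)$, Blanca and Gheissari showed that mixing takes at least $n e^{\Omega(\Delta)}$ steps, where $\Delta$ is the maximum degree. We determine how far this bound can be improved in that setting.

Let $c_\star=\log\frac{e^\beta+q-1}{2e^{\beta/2}+q-2}$. The mixing time is $ne^{(c_\star+o(1))\Delta}$ when $\Delta\gg\log n/\log\log n$, and also on $G(n,\gamma/n)$. For smaller degrees, trees of high-degree vertices can be much slower than any star. When $\Delta=\lfloor(\log n)^a\rfloor$ with $0<a<1$, the worst degree sequences have mixing time $ne^{(\lceil 1/a\rceil c_\star+o(1))\Delta}$. When $\Delta=(\log n)^{o(1)}$ diverges, they have mixing time $n(\log n)^{(c_\star+o(1))\Delta/\log\Delta}$, a slowdown that is superexponential in $\Delta$.

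## 1. Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, $q\ge2$ an integer and $\beta>0$. The ferromagnetic Potts model on $G$ is the distribution on $[q]^V$ given by
$$\mu_G(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}\mathbf 1\{\sigma_u=\sigma_v\}\Big).$$
One step of its *Glauber dynamics* resamples the spin of a uniformly random vertex given all the others. We write $t_{\rm mix}$ for the number of steps needed to come within total-variation distance $1/4$ of $\mu_G$ from every initial state.

The associated random-cluster model has $p=1-e^{-\beta}$. It gives $\omega\subseteq E$ probability $\pi_G(\omega)\propto p^{|\omega|}(1-p)^{|E\setminus\omega|}q^{c(\omega)}$, where $c(\omega)$ counts connected components. Its Glauber dynamics, the *FK-dynamics*, resamples a uniformly random edge $e$. The edge is opened with probability $p$ if its endpoints are connected in $\omega\setminus e$. Otherwise $e$ is a *cut-edge*, and it is opened with probability $\hat p=p/(p+q(1-p))$.

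Blanca and Gheissari [3] compared the two chains on random graphs of average branching $\gamma$, for
$$\beta<\beta_u(q,\gamma):=\log\Big(1+\inf_{y>1}\frac{(y-1)(y^\gamma+q-1)}{y^\gamma-y}\Big).$$
They proved that the FK-dynamics mixes in $\Theta(n\log n)$ steps. In contrast, the star around a vertex of maximum degree $\Delta$ forces $t_{\rm mix}\ge ne^{\Omega(\Delta)}$. This leaves open the true size of the separation, and whether the largest star is the worst obstruction.

Few upper bounds on $t_{\rm mix}$ reach $\beta_u$. For $q=2$, Mossel and Sly [10] proved $t_{\rm mix}=n^{1+\Theta(1/\log\log n)}$ on $G(n,\gamma/n)$. For $q\ge3$ the spin dynamics is not monotone, and only recently did Blanca, Gheissari, Park and Zhang [4] obtain $t_{\rm mix}\le n\,\mathrm{polylog}(n)$ on random *regular* graphs.

We prove upper and lower bounds for unbounded degrees. Both are governed by
$$c_\star=c_\star(q,\beta):=\log\frac{e^\beta+q-1}{2e^{\beta/2}+q-2}.$$
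This is the Chernoff information between the laws of one endpoint of an isolated edge, given two different spins at the other. We begin with the Erdős–Rényi case. Throughout, *whp* means with probability $1-o(1)$ over the graph.

**Theorem 1.1.** *Fix an integer $q\ge2$, $\gamma>1$ and $0<\beta<\beta_u(q,\gamma)$. Whp, the Potts Glauber dynamics on $G(n,\gamma/n)$ has*
$$t_{\rm mix}=n^{1+(c_\star+o(1))/\log\log n}.$$

To our knowledge, the constant was not known even for the Ising model, and for $q\ge3$ no polynomial bound was known on this whole range of $\beta$.

### 1.1. Results for general degree sequences

Let $\mathbf d_n=(d_1,\dots,d_n)$ be graphical, and let $\mathcal G$ be a uniformly random simple graph with these degrees. Set $\Delta=\|\mathbf d_n\|_\infty$; we always assume $\Delta\ge3$. Let $D=d_v-1$, where $v$ is chosen with probability proportional to $d_v$.

**Definition 1.2** ([3]). The class $\mathcal D_{\gamma,\kappa}$ consists of the graphical sequences $(\mathbf d_n)_n$ with $\sum_vd_v=\Omega(n)$, $\limsup_n\mathbb E[D]<\gamma$ and $\limsup_n\mathbb E[D^\kappa]<\infty$.

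**Definition 1.3.** For $0\le j\le\Delta$, let $n_j=|\{v:d_v\ge j\}|$ and $h(j)=\log(en/n_j)$. Given integers $j_1,\dots,j_k$, write $s_i=j_1\cdots j_{i-1}$, with $s_1=1$. The sequence is *$L$-admissible* if $2\le j_i\le\Delta$ for all $i$ and
$$\sum_{i=1}^k s_i\,h(j_i)\le L.$$
Let $\Psi(L)$ be the maximum of $j_1+\dots+j_k$ over $L$-admissible sequences of any length $k\ge0$.

Roughly, $\sum_i s_ih(j_i)$ is the logarithmic cost of finding a tree whose $i$-th level consists of vertices of degree at least $j_i$. Our main theorem says that the barriers of the levels add up.

**Theorem 1.4.** *Fix an integer $q\ge2$, $\gamma>1$ and $0<\beta<\beta_u(q,\gamma)$. There exists $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$. For every $(\mathbf d_n)_n\in\mathcal D_{\gamma,\kappa}$ and $\delta\in(0,c_\star)$ there is a constant $C$ such that, whp,*
$$(c_\star-\delta)\max\big\{\Delta,\Psi(C^{-1}\log n)\big\}-C\log\log n\ \le\ \log\frac{t_{\rm mix}}n\ \le\ (c_\star+\delta)\,\Psi(C\log n)+C\log\log n.$$

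For an arbitrary sequence the two main terms need not agree, but they are within a factor $2$ of each other, up to $\delta$ and an additive constant. Indeed, deleting the shortest initial segment with product at least $C^2$ (or everything, if there is none) shows that $\Psi(C\log n)\le\Psi(C^{-1}\log n)+\Delta+C^2$.

### 1.2. Slowdown beyond the largest star

The two bounds do agree on the worst degree sequences, which can be taken to be almost regular.

**Example 1.5** (Planted hubs). Fix an integer $d$ with $2\le d<\gamma+1$, and let $\Delta\to\infty$ with $\Delta\le\log n$. Give degree $\Delta$ to $\lceil n\Delta^{-\kappa-1}\rceil$ vertices and degree $d$ to the rest, lowering one of the latter by $1$ if parity requires it. For $\kappa>1$ this sequence lies in $\mathcal D_{\gamma,\kappa}$.

**Theorem 1.6.** *In the setting of Theorem 1.4, the following hold whp.*

1. *If $\Delta\gg\log n/\log\log n$, then $t_{\rm mix}=ne^{(c_\star+o(1))\Delta}$.*
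2. *If $\Delta=\lfloor(\log n)^a\rfloor$ with $0<a<1$, then $t_{\rm mix}\le ne^{(\lceil1/a\rceil c_\star+o(1))\Delta}$.*
3. *If $\Delta\to\infty$ and $\Delta=(\log n)^{o(1)}$, then $t_{\rm mix}\le n(\log n)^{(c_\star+o(1))\Delta/\log\Delta}$.*

*In (2) and (3), equality holds for Example 1.5.*

Thus for large degrees the lower bound of [3] can be improved only in its constant. As $\Delta$ decreases, the worst-case rate climbs through the integer multiples of $c_\star$ and then becomes unbounded. On all of these graphs the FK-dynamics mixes in $\Theta(n\log n)$ steps by [3].

Several ingredients of the proof come from earlier work:

- Recursive majority as a bottleneck on trees is due to Berger, Kenyon, Mossel and Peres [1].
- Chen et al. [5, Lemma 11] use a centroid decomposition to bound relaxation times on irregular trees, without the sharp rate.
- Revealing the graph together with localized FK-dynamics is the method of [2, 3].
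- Sprinkling edges, so that clusters carry Potts models at positive temperature, is used in [4] for regular graphs.

The new ingredients are a Poincaré inequality with the exact rate $c_\star$ per child, a weight that limits the high degrees inside one cluster, and a spin–edge chain with a monotone upper bound. The last takes the place of the shattering–escape dichotomy of [4].

## 2. Proof outline

**Notation.** We fix $q,\gamma,\beta$ and $(\mathbf d_n)_n\in\mathcal D_{\gamma,\kappa}$ with $\kappa\ge100$, and take $n$ large. Constants $C$ may change from line to line but never depend on $n$. The *volume* of a vertex set is the sum of its degrees in $\mathcal G$.

For a spin measure $\mu$ and a vertex set $S$, let $E_Sf$ be the conditional expectation of $f$ given the spins outside $S$. Put
$$\mathcal V_S(f)=\mu[(f-E_Sf)^2],\qquad \mathcal E(f)=\sum_x\mathcal V_x(f).$$
The *relaxation time* $\tau(\mu)$ is the least constant with $\mathrm{Var}_\mu f\le\tau(\mu)\mathcal E(f)$ for all $f$. It is at least $1$, with equality for product measures by the Efron–Stein inequality. The quantity $\mathcal V_S(f)$ is the minimum of $\mu[(f-g)^2]$ over $g$ that do not depend on the spins in $S$. Hence
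$$R^{-1}\le\mu'/\mu\le R\quad\Longrightarrow\quad\tau(\mu')\le R^2\tau(\mu).\tag{2.1}$$

### 2.1. Random graphs

Definition 1.2 and Cauchy–Schwarz give $\sum_vd_v=\Theta(n)$. The moment bound then gives $n_j\le Cnj^{-\kappa-1}$, so
$$\Delta\le Cn^{1/(\kappa+1)},\qquad h(j)\ge\max\{1,\kappa\log j-C\}.\tag{2.2}$$
The configuration model matches the half-edges uniformly at random. It is simple with probability bounded away from zero [8], and is then uniform. We may therefore prove whp statements in that model.

### 2.2. Two inputs on the random-cluster model

We use two results of [3]. The constant $\kappa_0$ is the larger of $100$ and the value required in (A).

**(A)** ([3, Theorem 1.6].) If $\kappa$ is large enough, depending on $q,\gamma,\beta$, then whp the FK-dynamics on $\mathcal G$ mixes in $O(n\log n)$ steps.

**(B)** ([3, Facts 3.2 and 3.3].) Take a rooted tree of depth at most $r$ and wire its depth-$r$ vertices together. Let $\varphi_v$ be the probability that $v$ is connected to depth $r$ under the wired measure on the subtree of $v$. Set $x_v=\log(1+q\varphi_v/(1-\varphi_v))$, so that $x_v\ge\varphi_v$. At depths less than $r$,
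$$x_v=\sum_{y\text{ child of }v}\psi(x_y),\qquad\psi(x)=\log\frac{e^{\beta+x}+q-1}{e^x+e^\beta+q-2}.$$
Moreover, $\psi(x)\le\min\{\beta,\vartheta x/\gamma\}$ for $x\ge0$, for some $\vartheta<1$. In particular $\hat p\gamma=\psi'(0)\gamma\le\vartheta$.

We also use the Edwards–Sokal coupling [6] of $\mu_G$ and $\pi_G$. It gives $(\sigma,\omega)$ weight $p^{|\omega|}(1-p)^{|E\setminus\omega|}$ if $\sigma$ is constant on each component of $\omega$, and weight zero otherwise.

### 2.3. Reduction to small subgraphs

Constants $\ell$, $K\ge1$ and $\varepsilon\in(0,1)$ will be chosen in Section 4. An edge is *heavy* if one of its endpoints has degree greater than $\ell$. Set
$$w(j)=\Delta^{-1}+h(j)\mathbf 1\{h(j)\ge4\log\Delta\},\qquad M=K\Delta^2\log n,\qquad\beta'=\log\Big(1+\frac{e^\beta-1}\varepsilon\Big).$$
The function $w$ is nondecreasing, and $\log n\le M\le n^{1/20}$ by (2.2). The *weight* of a subgraph $H$ is $w(H)=\sum_{v\in V(H)}w(d_v)$.

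**Definition 2.1.** A connected subgraph of $\mathcal G$ is *tame* if it has at most one cycle and weight at most $K\log n$. Let $\tau_\star$ be the largest relaxation time of a Potts model on a tame subgraph, with edge-dependent inverse temperatures in $[\beta,\beta']$ that equal $\beta$ on heavy edges.

A tame subgraph has volume at most $M$, and its connected subgraphs are tame. Theorem 1.4 follows from three propositions.

**Proposition 2.2.** *For every $\delta>0$ there is $C$ with $\log\tau_\star\le(c_\star+\delta)\Psi(C\log n)+C\log\log n$.*

**Proposition 2.3.** *For suitable $\ell,K,\varepsilon$, whp $t_{\rm mix}\le nM^{C}\tau_\star$.*

**Proposition 2.4.** *For every $\delta\in(0,c_\star)$ there are $J$ and $C_1$ with the following property. Let $j_1,\dots,j_k\ge J$, possibly depending on $n$, be either $(C_1^{-1}\log n)$-admissible or the one-term sequence $(\Delta)$. Then whp*
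$$t_{\rm mix}\ge\frac n{8q}\,e^{(c_\star-\delta)\sum_ij_i}.$$

### 2.4. Organization

Section 3 treats trees and proves Proposition 2.2. Section 4 shows that a monotone edge process shatters into tame components. Section 5 deduces Proposition 2.3. Section 6 proves Proposition 2.4 and Theorem 1.4, and Section 7 derives Theorems 1.1 and 1.6.

## 3. Glauber dynamics on trees with high-degree vertices

On a rooted tree with free boundary, the root spin is uniform and the subtrees of a vertex are independent given its spin. Across an edge of inverse temperature $\beta$, the child copies its parent with probability $e^\beta/(e^\beta+q-1)$. It takes each other spin with probability $1/(e^\beta+q-1)$.

### 3.1. A bottleneck

Let $T(j_1,\dots,j_k)$ be the rooted tree of depth $k$ in which each vertex at depth $i-1$ has $j_i-1$ children. A vertex is *pivotal* for a function at $\sigma$ if changing its spin can change the value of the function.

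**Lemma 3.1.** *For $\delta\in(0,c_\star)$ there is $J=J(q,\beta,\delta)$ such that the following holds. If $T=T(j_1,\dots,j_k)$ with all $j_i\ge J$, then some map $\Phi:[q]^{V(T)}\to[q]$ commutes with permutations of $[q]$ and satisfies*
$$\sum_x\mu_T(x\text{ is pivotal for }\Phi)\le e^{-(c_\star-\delta)\sum_ij_i}.$$

*Proof.* Give each leaf its spin as a label. Give every other vertex the most frequent label among its children, breaking ties in favor of the tied label that occurs first. Let $\Phi$ be the label of the root.

Choose $\epsilon_0>0$ with $\theta:=e^{-c_\star}+\epsilon_0e^{\beta/2}\le e^{-(c_\star-\delta/2)}$. Suppose that the label of each child of $v$ differs from that child's spin with probability at most $\epsilon_0$. By symmetry, this remains true given $\sigma_v=a$.

Fix $m$ children of $v$, and let $N_b$ count those with label $b$. For one child and $b\ne a$, the mean of $e^{\beta(N_b-N_a)/2}$ would be exactly $e^{-c_\star}$ if its label were its spin. It is therefore at most $\theta$. Independence and Markov's inequality give
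$$\mu_T(\exists b\ne a:\ N_b\ge N_a-1\mid\sigma_v=a)\le qe^{\beta/2}\theta^m.\tag{3.1}$$
For $m\ge J-1$ and $J$ large, this is at most $\epsilon_0$. By induction from the leaves, every label is wrong with probability at most $\epsilon_0$, so (3.1) holds at every internal vertex.

Only leaves can be pivotal. If a leaf is pivotal, then at each of its ancestors the event in (3.1) holds for the children off the path to that leaf. These events are independent given the spins on the path. There are at most $\prod_ij_i$ leaves, so the sum is at most $\prod_i(j_iqe^{\beta/2}\theta^{j_i-2})$. This gives the claim for large $J$. ∎

### 3.2. A Poincaré inequality at one vertex

In the next lemma, the price of the $j$-th subtree depends on $j$ and not on the degree of the root. This lets us give the cheapest positions to the slowest subtrees.

**Lemma 3.2.** *Consider a Potts model on a tree with inverse temperatures in $[\beta,\beta']$. Let $T_1,\dots,T_d$ be the components left by deleting a vertex $v$, in any order. Suppose that $d\le\ell$, or that all edges at $v$ have inverse temperature $\beta$. For every $\delta>0$ there is $C=C(q,\beta,\beta',\ell,\delta)$ such that*
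$$\mathrm{Var}f\le C\sum_{j=1}^de^{(c_\star+\delta)j}\,\mathcal V_{T_j}(f)+Ce^{(c_\star+\delta)d}\,\mathcal V_v(f).$$

*Proof.* Condition on $\sigma_v$ and apply Efron–Stein to the subtrees. This gives
$$\mathrm{Var}f\le\sum_j\mathcal V_{T_j}(f)+\max_{a\ne b}\big(\mu[f\mid\sigma_v=a]-\mu[f\mid\sigma_v=b]\big)^2.$$
Fix $a\ne b$ and an integer constant $m\ge\max\{\ell,(\beta/\delta)^2\}$. Split the subtrees into consecutive groups $G_1,\dots,G_k$ of size $m$, the last possibly smaller. Let $P_i^a$ be the law of the spins in $G_i$ given $\sigma_v=a$. Let $z_i$ be the total mass of $\min\{P_i^a,P_i^b\}$, and put $Q_i=\min\{P_i^a,P_i^b\}/z_i$.

We first find a lower bound $z$ on all $z_i$. If $d\le\ell$, there is one group and we take $z=e^{-\beta'\ell}$. Otherwise, let $N_a$ count the neighbors of $v$ in $G_i$ with spin $a$. Then
$$\min\{P_i^a,P_i^b\}=\sqrt{P_i^aP_i^b}\;e^{-\beta|N_a-N_b|/2}.$$
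If $G_i$ has $m'\le m$ subtrees, then $\sqrt{P_i^aP_i^b}$ has mass $e^{-c_\star m'}$. Under its normalization, $N_a-N_b$ is a sum of $m'$ independent symmetric variables in $\{-1,0,1\}$. Jensen's inequality gives
$$z_i\ge e^{-c_\star m-\beta\sqrt m/2}\ge e^{-(c_\star+\delta/2)m}=:z.$$

For $s\in\{a,b\}$ and $0\le i\le k$, consider the measure with $\sigma_v=s$ and law
$$Q_1\otimes\dots\otimes Q_i\otimes P_{i+1}^s\otimes\dots\otimes P_k^s$$
on the groups. Its density with respect to $\mu$ is at most $qz^{-i}$. Let $F_i^s$ be the mean of $f$ under it. The mean of $E_{G_i}f$ under the same measure is $F_{i-1}^s$. By Cauchy–Schwarz and Efron–Stein,
$$(F_i^s-F_{i-1}^s)^2\le qz^{-i}\,\mathcal V_{G_i}(f)\le qz^{-i}\sum_{T_j\in G_i}\mathcal V_{T_j}(f).$$
For $i=k$, the measures for $s=a$ and $s=b$ give $E_vf$ the same mean. Hence
$$(F_k^a-F_k^b)^2\le4qz^{-k}\,\mathcal V_v(f).$$
Telescope $F_0^a-F_0^b$ and apply Cauchy–Schwarz with weight $i^2$ on the $i$-th increments. The lemma follows, since $i^2z^{-i}\le Ce^{(c_\star+\delta)j}$ whenever $T_j\in G_i$. ∎

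### 3.3. Relaxation on tame subgraphs

*Proof of Proposition 2.2.* By (2.1), deleting an edge of the cycle changes the relaxation time by a bounded factor. So consider a tame tree $T$, and write $\tau(T)$ for its relaxation time.

If $|T|>1$, choose a vertex $v$ whose deletion leaves components $T_1,\dots,T_d$ of size at most $|T|/2$. Order them so that $\tau(T_1)\ge\dots\ge\tau(T_d)\ge1$. Lemma 3.2 applies, because all edges at $v$ are heavy if $d>\ell$. Conditioning on $\sigma_v$ changes the free measure on $T_j$ by a bounded factor, so $\mathcal V_{T_j}\le C\tau(T_j)\sum_{x\in T_j}\mathcal V_x$. Therefore
$$\tau(T)\le C\max_{1\le j\le d}e^{(c_\star+\delta)j}\,\tau(T_j).$$
Let $j_1$ attain the maximum, and let $T'$ have the least weight among $T_1,\dots,T_{j_1}$. Since $j_1\le d_v$,
$$\tau(T)\le Ce^{(c_\star+\delta)j_1}\tau(T'),\qquad w(T)\ge w(j_1)+j_1w(T').$$
Repeat with $T'$. After $k\le\log_2M$ rounds a single vertex remains. We obtain integers $1\le j_i\le\Delta$ with
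$$\tau(T)\le M^Ce^{(c_\star+\delta)\sum_ij_i},\qquad\sum_is_iw(j_i)\le K\log n.\tag{3.2}$$

It remains to make this sequence admissible. First delete the entries equal to $1$, which lowers the sum by at most $\log_2M$. Now $s_i$ at least doubles at each index, and $s_i\le K\Delta\log n$ by (3.2).

Next delete the entries with both $h(j_i)<4\log\Delta$ and $s_i>\log n/\log\Delta$. There are at most $C\log\Delta$ of them, and each is at most $C\sqrt\Delta$ by (2.2).

Among the remaining entries, those with $h(j_i)\ge4\log\Delta$ contribute at most $K\log n$ to $\sum_is_ih(j_i)$. The others contribute at most $8\log n$, by a geometric sum. Deletions only decrease the $s_i$, so the original sequence satisfies
$$\sum_ij_i\le\Psi((K+8)\log n)+C\sqrt\Delta\log\Delta+\log_2M.$$
Finally, $h(\Delta)\le1+\log n$ gives
$$\Psi(2\log n)\ge\Delta.\tag{3.3}$$
So the error terms and $C\log M$ total at most $\delta\Psi(2\log n)+C\log\log n$. Renaming $\delta$ completes the proof. ∎

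## 4. A dominating edge process shatters quickly

Give each edge a rate-one Poisson clock, and attach to each ring independent uniform variables $U,U'\in[0,1]$. Let $\varepsilon_e=1$ if $e$ is heavy and $\varepsilon_e=\varepsilon$ otherwise.

Call $e$ *loose* in $\omega$ if, in $\omega\setminus e$, the component of one endpoint of $e$ has volume at most $\ell$ and does not contain the other endpoint. A loose edge is a cut-edge, and it stays loose when edges are removed from $\omega$.

Start from $\bar\omega_0=\bar\zeta_0=E$. When $e$ rings, set
$$\bar\omega(e)=\begin{cases}\mathbf 1\{U\le\hat p\}&\text{if $e$ is loose in }\bar\omega,\\ \mathbf 1\{U\le p\}&\text{otherwise,}\end{cases}\qquad\bar\zeta(e)=\mathbf 1\{U'\le\varepsilon_e\}.$$
Write $\bar\eta_t=\bar\omega_t\cup\bar\zeta_t$. The chain is monotone and starts from its largest state, so its law decreases stochastically in $t$. The stationary FK-dynamics driven by the same rings stays below $\bar\omega_t$. Hence, for every $t$,
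$$\pi_{\mathcal G}\text{ is stochastically dominated by the law of }\bar\eta_t.\tag{4.1}$$

Let $\bar H_e(t)$ be the component containing $e$ in $(V,\bar\eta_t\cup\{e\})$. Call $e$ *wild* at time $t$ if $\bar H_e(t)$ is not tame, and *bad* if it is not a tame tree. Let $W_t$ and $B_t$ count the wild and bad edges.

**Proposition 4.1.** *There are constants $\ell,\varepsilon,K,t_0$ such that whp, for all $t\ge t_0$,*
$$\mathbb E[W_t\mid\mathcal G]\le n^{-1/2},\qquad\mathbb E[e^{B_t/M^4}\mid\mathcal G]\le n.$$

### 4.1. Connectivities on Galton–Watson trees

For a tree $\mathcal T$ with root $\rho$ and depth at most $r$, let $\pi^{\circlearrowleft}_{\mathcal T}$ be the random-cluster measure in which $\rho$ and all depth-$r$ vertices are wired together.

**Lemma 4.2.** *Let $\mathcal T$ be the Galton–Watson tree with offspring law $D$, cut at depth $r$. With $C$ independent of $r$,*
$$\mathbb E\sum_{u\text{ at depth }r}\pi^{\circlearrowleft}_{\mathcal T}(\text{the path from $\rho$ to $u$ is open})\le C\vartheta^r.$$

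*Proof.* Let $\rho=v_0,\dots,v_r=u$ be the path. Let $\mathcal T_i$ be the component of $v_i$ after the path edges are deleted.

The probability of a configuration is proportional to its Bernoulli$(\hat p)$ probability times $q$ raised to its cycle rank after wiring. So $\pi^\circlearrowleft_{\mathcal T}$ is obtained from the product of Bernoulli$(\hat p)$ on the path and the wired measures on the $\mathcal T_i$ by reweighting with $q^X$, where $X$ is the cycle rank added by the open path edges.

We have $0\le X\le1+\sum_{0<i<r}I_i$, where $I_i$ indicates that $v_i$ is connected to depth $r$ inside $\mathcal T_i$. By (B), the path is thus open with probability at most
$$q\,\hat p^{\,r}\prod_{0<i<r}\Big(1+q\sum_y\psi(x_y)\Big),$$
where $y$ runs over the children of $v_i$ other than $v_{i+1}$. Iterating (B) gives $\mathbb E\psi(x_y)\le\beta\vartheta^{r-i-1}$. Summing over $u$ one generation at a time bounds the expectation in the lemma by
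$$q\,\hat p^{\,r}\,\gamma\prod_{0<i<r}\big(\gamma+q\beta\,\mathbb E[D^2]\,\vartheta^{r-i-1}\big)\le C(\hat p\gamma)^r\le C\vartheta^r.\qquad∎$$

### 4.2. The revealing procedure

We reveal the configuration model one pair of half-edges at a time. A vertex is *discovered* once one of its half-edges is matched or it is used as a starting point. Rings are inspected only on edges already revealed.

**Process 4.3** (Exploration from $u$). Declare $u$ *active*. While some active vertex has an unmatched half-edge, perform the following step.

1. Match that half-edge, reaching a vertex $\rho$. Continue breadth-first from $\rho$, matching the remaining half-edges of vertices at depth less than $r$ below $\rho$. Stop early if a half-edge is matched to a discovered vertex (a *collision*), or if the vertices discovered in this step exceed volume $\ell$.
2. If there was no early stop, the new vertices form a tree $\mathcal T$ rooted at $\rho$. Use the rings on $\mathcal T$ to run the FK-dynamics $\omega^{\mathcal T}_t$ for $\pi^\circlearrowleft_{\mathcal T}$ from the all-open state. Activate the vertices joined to $\rho$ by a path of $\mathcal T$ that is open in $\omega^{\mathcal T}_{t_0}\cup\bar\zeta_{t_0}$.
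3. After an early stop, activate all vertices discovered in this step. After a collision, also activate the vertex that was hit, and all vertices discovered in the same step as it.

An exploration is *fresh* if nothing was revealed before it. We abort an exploration at its first collision, or at its second if it is fresh. We also abort it if it is unfinished after $m_\star=\lceil K_0\Delta\log n\rceil$ steps, where $K_0$ is a constant.

Each step makes at most $\ell+1$ matchings and discovers volume at most $\ell+\Delta$. So for $K$ large, an exploration makes at most $M$ matchings and discovers volume at most $M$. Call it *clean* if it is not aborted, has no collision, and the graph it reveals, including $u$, has weight at most $K\log n$.

In item 2 we have $\bar\omega_t\le\omega^{\mathcal T}_t$ on $\mathcal T$ at all times. Indeed, suppose this holds before a ring of $e$, and $e$ is a cut-edge for the wired configuration $\omega^{\mathcal T}$. Then the component of one endpoint avoids the wired vertices. That component has volume at most $\ell$, and all its incident edges lie in $\mathcal T$. So $e$ is loose in $\bar\omega$, and the update preserves the order.

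Now, an edge revealed by the exploration that has exactly one active endpoint must belong to a tree from item 2 that no collision has hit. Such an edge is closed in $\bar\eta_{t_0}$. This proves the following.

**Observation 4.4.** *At the end of an exploration that is not aborted, all half-edges of active vertices are matched. Every edge it revealed that leaves the active set is closed in $\bar\eta_{t_0}$ and is not incident to $u$.*

**Lemma 4.5.** *The constants $r,\ell,\varepsilon,t_0,K_0,K$ can be chosen so that the following holds. Suppose the previously discovered vertices have volume $V_0\le n/\log n$. Conditionally on the past:*

1. *with probability at least $1-2n^{-3}$, the exploration is not aborted for its length, and the graph it reveals has weight at most $K\log n$;*
2. *for $i=1,2$, it has at least $i$ collisions with probability at most $(CM(V_0+M)/n)^i$.*

*Proof.* Each matching collides with conditional probability at most $C(V_0+M)/n$. This gives (2).

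For (1), let $\xi$ be the number of unmatched half-edges at the vertices activated in a step, with $\xi=0$ if the step has a collision. We first arrange that
$$\mathbb E[\xi\mid\text{past}]\le\tfrac12.\tag{4.2}$$
Consider an ideal step, which draws each partner uniformly from all half-edges and creates a new copy of its vertex. A step makes at most $\ell+1$ matchings, and only $o(n)$ half-edges are used. So each collision-free outcome is at most $1+o(1)$ times as likely in the real step as in the ideal one. It suffices to make the ideal mean at most $3/8$.

The ideal step explores a Galton–Watson tree of depth $r$. Its volume $Z$, counting full degrees at depth $r$, satisfies $\mathbb E Z^2\le C(r)$. We make three choices in turn.

- Choose $r$ so that $\gamma$ times the bound of Lemma 4.2 is at most $1/8$. This bounds the mean of $\xi$ on $\{Z\le\ell\}$ if activation were governed by $\pi^\circlearrowleft_{\mathcal T}$.
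- Choose $\ell$ so that $\mathbb E[Z;Z>\ell]\le1/8$. This handles early stops, since $\xi\le Z$.
- There are finitely many trees of volume at most $\ell$, and they have no heavy edge. Choose $t_0$ large and $\varepsilon$ small so that, on each of them, the law of $\omega^{\mathcal T}_{t_0}\cup\bar\zeta_{t_0}$ is within total variation $1/(8\ell)$ of $\pi^\circlearrowleft_{\mathcal T}$.

This proves (4.2).

Put $\lambda=1/(2(\ell+\Delta))$. Since $\lambda\xi\le1/2$, we have $e^{\lambda\xi}\le1+\frac32\lambda\xi$, so $\mathbb E[e^{\lambda\xi}\mid\text{past}]\le e^{3\lambda/4}$. The vertex $u$ and one collision together supply at most $3(\ell+\Delta)$ half-edges. An abort for length therefore requires $\sum_{i\le m_\star}\xi_i\ge m_\star-3(\ell+\Delta)$. This has probability at most $e^{3/2-\lambda m_\star/4}\le n^{-3}$ for $K_0$ large.

It remains to bound the weight. The vertex $u$ and the terms $\Delta^{-1}$ contribute at most $C\log n$. Write $\tilde h=w-\Delta^{-1}$ for the remaining part of $w$. The vertex with the $i$-th largest degree has $h(d_v)\le\log(en/i)$, so $\tilde h(d_v)=0$ unless $i\le en\Delta^{-4}$. A matching discovers any given vertex with conditional probability at most $C\Delta/n$. Thus the factor $e^{\tilde h(d_v)/2}$ that it contributes has conditional mean at most
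$$1+\frac{C\Delta}n\sum_{i\le en\Delta^{-4}}\Big(\frac{en}i\Big)^{1/2}\le1+\frac C\Delta.$$
There are at most $(\ell+1)m_\star$ matchings, so the product of these factors has mean at most $n^C$, with $C$ independent of $K$. Markov's inequality finishes the proof for $K$ large. ∎

### 4.3. Counting wild and bad edges

*Proof of Proposition 4.1.* The counts $W_t$ and $B_t$ are increasing functions of $\bar\eta_t$, so it suffices to treat $t=t_0$. Let $H_u$ be the component of $u$ after adding all edges at $u$ to $\bar\eta_{t_0}$. It contains $\bar H_e(t_0)$ for every edge $e$ at $u$. If $u$ is undiscovered and its exploration is not aborted, Observation 4.4 shows that $H_u$ lies in the revealed graph. The cycle rank of that graph is the number of collisions.

Applying Lemma 4.5 to a fresh exploration gives
$$\mathbb EW_{t_0}\le\Delta n\,(CM^4n^{-2}+2n^{-3})\le Cn^{-3/4}.$$

Let $B'$ count the vertices $u$ for which $H_u$ is not a tame tree. For $k\le n/M^2$, pick $k$ independent uniform vertices and explore from them in turn, skipping any that is already discovered. Each is skipped or fails to be clean with conditional probability at most $CM^2k/n$. Hence
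$$\mathbb E[(B')^k]\le(CM^2k)^k.$$
For larger $k$ this bound is trivial. Summing the exponential series gives $\mathbb Ee^{B'/M^3}\le2$. Since $B_{t_0}\le\Delta B'\le MB'$, both claims follow from Markov's inequality. ∎

## 5. From tame subgraphs to the random graph

Fix a simple graph satisfying (A) and Proposition 4.1, and write $\mu=\mu_{\mathcal G}$. Isolated vertices form an independent factor of the continuous-time Glauber dynamics, whose density relative to equilibrium is uniformly $1+o(1)$ after time $2\log n$. We discard them.

### 5.1. A spin–edge chain

Let $\nu$ be the law of $(\sigma,\omega,\zeta)$, where $(\sigma,\omega)$ has the Edwards–Sokal law and, independently, the $\zeta(e)$ are independent Bernoulli$(\varepsilon_e)$ variables. Let $H_e$ be the component containing $e$ in $\omega\cup\zeta\cup\{e\}$. Define a vertex set $R_e$ as follows.

- If $H_e$ is tame, then $R_e=V(H_e)$.
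- Otherwise, $R_e$ is the union of those components of $\omega\setminus e$ that contain an endpoint of $e$ and have volume at most $\ell$.

In both cases $R_e$ is a union of components of $\omega\setminus e$, has at most $M$ vertices, and is determined by $(\omega,\zeta)$ off $e$.

When $e$ rings, resample $\omega(e)$, $\zeta(e)$ and the spins in $R_e$ from $\nu$, conditionally on the $\sigma$-field $\mathcal F_e$ generated by everything else. This chain is reversible, with Dirichlet form
$$\tilde{\mathcal E}(f)=\sum_e\nu[\mathrm{Var}(f\mid\mathcal F_e)].$$

If the endpoints of $e$ lie in different components of $\omega\setminus e$ and one of these is in $R_e$, then $\omega(e)=1$ with conditional probability $\hat p$. If they lie in the same component, the probability is $p$. In the remaining case it is $p$ or $0$.

We couple all initial states by using $U$ and $U'$ as thresholds for $\omega(e)$ and $\zeta(e)$. Each ring also carries independent uniform spins indexed by $V$. A component of the updated $\omega$ that lies in $R_e$ takes the spin indexed by its smallest vertex. The coupling has three properties.

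- **(P1)** From every initial state, $\omega_t\subseteq\bar\omega_t$ and $\zeta_t\subseteq\bar\zeta_t$. This holds because a loose edge is opened with probability $\hat p$, and no edge is opened with probability above $p$.
- **(P2)** If $e$ is not wild when it rings, then $\omega(e)$ follows the FK-dynamics rule and all spins in $H_e$ are refreshed.
- **(P3)** If $e$ is not bad when it rings, then $\omega(e)=\mathbf 1\{U\le\hat p\}$ in every copy.

We also need a counting bound. For any edge set $\eta$ and vertex $x$,
$$\big|\{e:\text{ the component of $e$ in }\eta\cup\{e\}\text{ is tame and contains }x\}\big|\le M.\tag{5.1}$$
Indeed, every such $e$ is incident to the $\eta$-component of $x$, which must then have volume at most $M$.

**Lemma 5.1.** *If $f$ depends only on $\sigma$, then $\tilde{\mathcal E}(f)\le(M\tau_\star+C)\,\mathcal E(f)$.*

*Proof.* Fix $e$ and let $\eta=(\omega\cup\zeta)\setminus e$, which determines $H_e$. Sum out $(\omega,\zeta)$ given $\eta$. An edge $g=xy\in\eta$ contributes the factor $(1-p)\varepsilon_g+p\mathbf 1\{\sigma_x=\sigma_y\}$, and an edge outside $\eta\cup\{e\}$ contributes a constant. So given $\eta$, the spins form a Potts model on $\eta\cup\{e\}$. Its inverse temperature is $\beta$ on $e$ and on heavy edges, and $\beta'$ elsewhere.

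Suppose $H_e$ is tame. Conditioning only on $\eta$ and the spins outside $H_e$, instead of on $\mathcal F_e$, increases the expected conditional variance. The definition of $\tau_\star$ then gives
$$\nu[\mathrm{Var}(f\mid\mathcal F_e);\,H_e\text{ tame}]\le\tau_\star\sum_x\nu[\mathrm{Var}(f\mid\eta,\sigma_{V\setminus x});\,x\in H_e,\ H_e\text{ tame}].$$
On the right, replacing the conditional variance by $(f-E_xf)^2$ can only increase each term, since $E_xf$ is a function of $\sigma_{V\setminus x}$. By (5.1), the sum over $e$ is then at most $M\tau_\star\mathcal E(f)$.

If $H_e$ is not tame, then $R_e$ is empty or is a connected set $R$ of volume at most $2\ell$ that meets $e$. Each pair $(e,R)$ contributes at most $\mathcal V_R(f)$. Comparison with the uniform measure in (2.1) gives $\mathcal V_R(f)\le C\sum_{x\in R}\mathcal V_x(f)$. Every vertex belongs to $R$ for a bounded number of such pairs. ∎

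### 5.2. Spectral gap and escape from small sets

**Lemma 5.2.** *The spin–edge chain has spectral gap at least $M^{-3}$.*

*Proof.* Fix a large constant $C$. By Proposition 4.1, with probability $1-o(1)$ no wild edge rings during $[t_0,C\log^2n]$. On this event, by (P2), every copy of $\omega$ follows the monotone coupling of the FK-dynamics.

By (A), after $O(n\log^2n)$ steps the FK-dynamics is within $n^{-3}$ of equilibrium. A union bound over the edges shows that its largest and smallest copies, and hence all copies, have then met with probability $1-o(1)$. These steps take time $O(\log^2n)$.

Once every edge has rung again, the copies of $\zeta$ agree. Once every edge has rung one more time, the spins agree by (P2). Thus all copies have met by time $C\log^2n$ with probability $1-o(1)$, and the gap is at least $1/(C\log^2n)$. ∎

A spectral gap alone would lose a factor $n$ in the mixing time. The next estimate avoids this.

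**Lemma 5.3.** *Let $t_1=t_0+4\log n$. For any two initial states and any $k>0$, the coupled spin configurations at time $t_1$ differ at more than $M^9k$ vertices with probability at most $2ne^{-k}$.*

*Proof.* Split $[t_0,t_1]$ into halves $I_1$ and $I_2$. Let $N_0$ count the edges that fail to ring in at least one half. Let $N_1$ count the rings in $[t_0,t_1]$ of edges that are bad when they ring.

At a time $t\in I_2$, call an edge *marked* if it did not ring in $I_1$, or has rung while bad since $t_0$. By (P3), the two copies of $(\omega,\zeta)$ agree on unmarked edges. Call a ring of $e$ in $I_2$ *faulty* if $e$ is bad or $\bar H_e$ contains a marked edge. Let $N_2$ count the faulty rings.

At a ring in $I_2$ that is not faulty, $H_e$ is the same in both copies, and their spins on it agree afterwards. So a vertex that disagrees at time $t_1$ is of one of three kinds: an endpoint of an edge with no ring in $I_2$, an endpoint of an edge with a faulty ring, or a vertex recolored at a faulty ring. The number of disagreements is therefore at most $2N_0+(2M+2)N_2$.

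Let $\Sigma=\int_{t_0}^{t_1}B_t\,dt$. The compensator of $N_1$ is $\Sigma$. By (5.1), that of $N_2$ is at most $\Sigma+2M(N_0+N_1)\log n$. A counting process $N$ with continuous compensator $A$ satisfies $\mathbb Ee^{N-(e-1)A}\le1$, so $\mathbb P(N>2A+k)\le e^{-k}$.

We also have $\mathbb Ee^{N_0}\le2$. Jensen's inequality and Proposition 4.1 give $\mathbb Ee^{\Sigma/(4M^4\log n)}\le n$. So outside an event of probability at most $(n+4)e^{-k}$,
$$N_0\le k,\qquad\Sigma\le4M^5k,\qquad N_1\le9M^5k,\qquad N_2\le CM^7k.$$
The lemma follows. ∎

*Proof of Proposition 2.3.* Let $f\ge0$ be a nonconstant function of the spins. Put $A=\{f>0\}$ and $u=\log(1/\mu(A))$. We claim that
$$\tilde{\mathcal E}(f)\ge M^{-17}\max\{1,u\}\,\mathrm{Var}_\mu f.\tag{5.2}$$
If $u\le M^{14}$, this follows from Lemma 5.2. Otherwise put $k=uM^{-12}\ge M^2$.

The configurations within Hamming distance $m$ of $A$ have total measure at most $\mu(A)(nqe^{\beta\Delta})^m$. Couple any initial state with a stationary copy. Lemma 5.3 gives
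$$\mathbb P(\sigma_{t_1}\in A)\le2ne^{-k}+e^{-u+M^{11}k}\le e^{-k/2}.$$
For the stationary chain, it follows that
$$\mu[f^2]\,e^{-t_1\tilde{\mathcal E}(f)/\mu[f^2]}\le\mathbb E[f(\sigma_0)f(\sigma_{t_1})]\le\mathbb E[f(\sigma_0)^2\mathbf 1_A(\sigma_{t_1})]\le e^{-k/2}\mu[f^2].$$
The first inequality is Jensen's inequality for the spectral measure of $f$. The second uses $2ab\le a^2+b^2$ and reversibility. Thus $\tilde{\mathcal E}(f)\ge k\mu[f^2]/(2t_1)$, which proves (5.2).

We now apply the spectral profile bound of Goel, Montenegro and Tetali [7, Theorem 1.1]. Let $\Lambda(v)$ be the infimum of $\mathcal E(f)/\mathrm{Var}_\mu f$ over nonconstant $f\ge0$ with $\mu(f>0)\le v$. Their theorem states that the continuous-time chain with Dirichlet form $\mathcal E$ satisfies
$$\max_{\sigma,\sigma'}\Big|\frac{P_t(\sigma,\sigma')}{\mu(\sigma')}-1\Big|\le\alpha\qquad\text{for}\qquad t\ge\int_{4\min\mu}^{4/\alpha}\frac{2\,dv}{v\Lambda(v)}.$$
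By (5.2) and Lemma 5.1, $\Lambda(v)\ge M^{-19}\tau_\star^{-1}\max\{1,\log(1/v)\}$. Since $\log(1/\min\mu)=O(n)$, the time $t=CM^{19}\tau_\star\log n$ suffices for $\alpha=1/8$. Restoring the isolated vertices leaves the error below $1/4$.

Finally, let $\lambda_i$ be the eigenvalues of minus the generator. The discrete chain has eigenvalues $1-\lambda_i/n\in[0,e^{-\lambda_i/n}]$. By the spectral decomposition, its $\chi^2$-distance from $\mu$ after $\lceil nt\rceil$ steps from $\sigma$ is at most $P_t(\sigma,\sigma)/\mu(\sigma)-1\le1/4$. Hence $t_{\rm mix}\le\lceil nt\rceil$. ∎

## 6. Proof of the main theorem

### 6.1. Upper bound

Propositions 2.2 and 2.3 give, whp,
$$\log(t_{\rm mix}/n)\le(c_\star+\delta)\Psi(C\log n)+C\log\log n+C\log\Delta.$$
By (3.3), the last term is at most $\delta\Psi(C\log n)+O(1)$. Renaming $\delta$ gives the upper bound of Theorem 1.4. ∎

### 6.2. Lower bound

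*Proof of Proposition 2.4.* Take $J$ from Lemma 3.1. We use the bottleneck inequality [9, Theorem 7.4]: if $\mu(A)\le1/2$, then $t_{\rm mix}\ge\mu(A)/(4Q(A,A^c))$, where $Q(A,A^c)$ is the stationary probability of a step from $A$ to $A^c$. For the empty sequence, the set $\{\sigma_1=1\}$ gives the claim. So let $k\ge1$.

*Finding the tree.* Suppose the sequence is $L$-admissible, with $L=C_1^{-1}\log n$. An *attempt* starts at an undiscovered vertex of degree at least $j_1$ and matches half-edges so as to build a copy of $T=T(j_1,\dots,j_k)$. It fails as soon as it hits a discovered vertex, or places a vertex of degree less than $j_i$ at depth $i-1$ for some $i\le k$. We make up to $\lceil n^{1/50}\rceil$ attempts, stopping at the first success.

Since $|T|\le2\Delta\log n$, the total discovered volume is at most $n^{1/10}$. Admissibility gives $n_{j_i}\ge ne^{-L}\ge n^{1/2}$ for $C_1\ge2$. So a matching reaches a new vertex of degree at least $j_i$ with conditional probability at least
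$$\frac{n_{j_i}}{2\sum_vd_v}\ge e^{-Ch(j_i)}.$$
There are at most $s_i$ vertices at depth $i-1$, and the last level succeeds with probability $1-o(1)$. Each attempt therefore succeeds with conditional probability at least $\frac12e^{-CL}\ge n^{-1/100}$ for $C_1$ large. Whp some attempt succeeds. For the sequence $(\Delta)$, a single attempt succeeds whp.

Identify $T$ with the copy found. At this point, the only matched half-edges at its vertices are those of $E(T)$.

*Controlling the rest of the graph.* For an edge set $\omega$, let $N(\omega)$ count the vertices of $T$ that are connected to another vertex of $T$ in $\omega\setminus E(T)$.

Run Process 4.3 from each vertex of $T$ in turn, and let $X$ count the explorations that are not clean. The discovered volume stays below $2n^{1/10}$. By Lemma 4.5, each exploration fails to be clean with conditional probability at most $n^{-1/2}$. Hence, given that $T$ was found,
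$$\mathbb Eq^{2X}\le(1+q^2n^{-1/2})^{|T|}=1+o(1).$$
By Observation 4.4, a vertex of $T$ is not counted by $N(\bar\eta_{t_0})$ if its own exploration is clean and no collision hits it. So $N(\bar\eta_{t_0})\le2X$. The function $N$ is increasing. Thus (4.1) and Markov's inequality, applied to $\pi_{\mathcal G}[q^N]-1$, show that $\pi_{\mathcal G}[q^N]\le2$ whp.

In the Edwards–Sokal coupling, condition on $\omega$ off $E(T)$. The spins on $T$ then have law $\mu_T$, conditioned to agree on vertices connected off $E(T)$. This event has $\mu_T$-probability at least $q^{-N}$. Indeed, by the same coupling on $T$, any $N$ given vertices all have spin $1$ with at least that probability. Consequently, whp,
$$\mu_{\mathcal G}(\sigma_{V(T)}=\cdot\,)\le2\mu_T(\cdot).\tag{6.1}$$

*The bottleneck.* Let $A=\{\Phi=1\}$, with $\Phi$ from Lemma 3.1. By symmetry, $\mu_{\mathcal G}(A)=1/q$. Leaving $A$ requires updating a pivotal vertex. So (6.1) and Lemma 3.1 give
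$$Q(A,A^c)\le\frac2n\,e^{-(c_\star-\delta)\sum_ij_i}.\qquad∎$$

*Proof of the lower bound in Theorem 1.4.* Take a sequence attaining $\Psi(C_1^{-1}\log n)$. It has $O(\log\log n)$ entries, because $h\ge1$ and $s_i\ge2^{i-1}$. Deleting the entries below $J$ preserves admissibility and lowers the sum by $O(\log\log n)$. Apply Proposition 2.4 to what remains. Apply it also to $(\Delta)$ if $\Delta\ge J$, and to the empty sequence otherwise. ∎

## 7. The worst degree sequences and the Erdős–Rényi graph

Let $j_1,\dots,j_k$ be $(C\log n)$-admissible, with product $P$. Since $s_kh(j_k)\le C\log n$, we get from (2.2) that
$$P\le C\log n\cdot\max_{2\le j\le\Delta}\frac j{h(j)}\le\frac{C'\Delta\log n}{\log\Delta}.\tag{7.1}$$

**Lemma 7.1.** *Fix an integer $m\ge1$ and let $\Delta\to\infty$. If integers $2\le j_i\le\Delta$ have product $P=o(\Delta^{m+1})$, then $\sum_ij_i\le(m+o(1))\Delta$.*

*Proof.* The $m$ largest entries sum to at most $m\Delta$. Every other entry is at most $P^{1/(m+1)}=o(\Delta)$, so it satisfies $j_i/\log j_i=o(\Delta/\log\Delta)$, uniformly in $i$. The logarithms of these entries sum to $O(\log\Delta)$, so the entries sum to $o(\Delta)$. ∎

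*Proof of Theorem 1.6.* In each case the claimed value of $\log(t_{\rm mix}/n)$ is much larger than $\log\log n$. So it suffices to evaluate $\Psi$ in Theorem 1.4 and let $\delta\to0$.

For the upper bounds we use (7.1).

- In case (1), $P=o(\Delta^2)$, and Lemma 7.1 applies with $m=1$.
- In case (2), $\log n=O(\Delta^m)$ for $m=\lceil1/a\rceil$. So $P=o(\Delta^{m+1})$, and Lemma 7.1 applies again.
- In case (3),
$$\sum_ij_i\le\frac\Delta{\log\Delta}\log P\le(1+o(1))\frac{\Delta\log\log n}{\log\Delta}.$$

The lower bound in case (1) is the term $\Delta$ in Theorem 1.4. For Example 1.5 we have $h(\Delta)\le1+(\kappa+1)\log\Delta$. The constant sequence $(\Delta,\dots,\Delta)$ of length $k$ is therefore $(C^{-1}\log n)$-admissible whenever
$$2\Delta^{k-1}\big(1+(\kappa+1)\log\Delta\big)\le C^{-1}\log n.$$
In case (2) this holds for $k=\lceil1/a\rceil$, since $(k-1)a<1$. In case (3) it holds for some $k=(1-o(1))\log\log n/\log\Delta$. The resulting bounds $\Psi(C^{-1}\log n)\ge k\Delta$ match the upper bounds. ∎

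*Proof of Theorem 1.1.* By continuity of $\beta_u$, choose $\gamma'>\gamma$ with $\beta<\beta_u(q,\gamma')$. Standard first and second moment estimates show that whp the degrees of $G(n,\gamma/n)$ satisfy
$$\sum_vd_v\ge\frac{\gamma n}2,\qquad\mathbb E[D]\le\frac{\gamma+\gamma'}2,\qquad\sum_ve^{d_v}\le Cn,\qquad\Delta=(1+o(1))\frac{\log n}{\log\log n}.$$
Given its degrees, the graph is uniform. It therefore suffices to prove the claim along every deterministic sequence of degree sequences with these properties.

Such a sequence lies in $\mathcal D_{\gamma',\kappa}$ for every $\kappa$. It also has $h(j)\ge\max\{1,j-C\}$, so $j/h(j)$ is bounded. The first inequality in (7.1) gives $P=O(\log n)=o(\Delta^2)$. By Lemma 7.1 and Theorem 1.4, whp $\log(t_{\rm mix}/n)=(c_\star+o(1))\Delta$, as claimed. ∎
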